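# The Right Variance for Local SGD on Identical and Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Khaled, Mishchenko and Richtárik bound the cost of local steps by the second moment of the gradients at the optimum. We ask which function of these gradients actually determines that cost. The answer is a *pooled* second moment, computed after the largest $1/k$ fraction of the norms has been replaced by its mean, where $k$ is the condition number or its convex analogue. We prove upper and lower bounds in this quantity that match, up to absolute constants, for every family of gradient distributions at the optimum. The resulting drift term is never of larger order than the known one, and it can be smaller by a factor of order $M$, the number of nodes. It also changes how data should be distributed. For symmetric gradients, sorting the examples by gradient norm minimizes the drift up to a constant, and a disjoint split can have an error of order $M$ times smaller than when every node holds the whole dataset.

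## 1 Introduction

When communication is slow, it is common to let each node take several gradient steps before the models are averaged. Suppose that $M$ nodes want to solve

$$
\min_x\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\qquad f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z).
$$

**Algorithm 1 (Local SGD).** Fix a stepsize $\gamma$, a point $\hat x_0$ and times $0=t_0<t_1<\dots<t_R=T$, with gaps $h_p=t_{p+1}-t_p\le H$. For $p=0,\dots,R-1$:

1. Each node $m$ starts at $\hat x_{t_p}$ and takes $h_p$ steps $x\leftarrow x-\gamma\nabla f_m(x,z)$, with independent samples $z\sim\mathcal D_m$.
2. The $M$ results are averaged to give $\hat x_{t_{p+1}}$.

Local steps add a *drift* term to the error of Minibatch SGD. Khaled, Mishchenko and Richtárik (2020) showed that this term can be controlled by looking only at a minimizer $x_*$, through

$$
\sigma_{\rm dif}^2=\frac1M\sum_{m=1}^M\mathbb E|\nabla f_m(x_*,z)|^2 .
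$$

Later work sharpened their bounds and proved matching lower bounds. Those lower bounds say that *some* gradients with given second moments are hard. They do not say whether the second moment describes the gradients that a given dataset produces. For instance, it cannot distinguish a population in which every node disagrees mildly with the optimum from one in which a few nodes disagree strongly.

We therefore ask: *given the distribution of the gradient at the optimum on every node, what is the worst-case error of Local SGD?* An answer identifies the best possible notion of variance at the optimum. It also lets us compare different ways of distributing one dataset, which upper bounds alone cannot do.

## 2 Related Work

Table 1 lists the drift terms for convex objectives. Here $\sigma^2$ and $\zeta^2$ are the within-node and between-node parts of $\sigma_{\rm dif}^2$. The last row is defined in Section 3.

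**Table 1.** Drift terms, up to constants.

| Data | Drift term | Known to be tight for | Reference |
|---|---|---|---|
| identical | $L\gamma^2(H-1)\sigma^2$ | particular noise | Khaled et al. (2020) |
| heterogeneous | $L\gamma^2(H-1)^2\sigma_{\rm dif}^2$ | particular exact gradients | Khaled et al. (2020) |
| both | $L\gamma^2(H\sigma^2+H^2\zeta^2)$ | particular distributions | Koloskova et al. (2020) |
| both | $L\gamma^2\lVert W\rVert_{(k)}^2$ | **all distributions** | this paper |

### 2.1 Local SGD with Identical Data

Stich (2019) proved a linear speedup under bounded gradients, and Khaled et al. (2020) obtained one from the variance at the optimum. Woodworth et al. (2020a) and Glasgow et al. (2022) proved lower bounds by showing that noise biases SGD on an asymmetric function. We use the same mechanism. Their constructions choose the noise, whereas ours must work with whatever noise is prescribed.

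### 2.2 Local SGD with Heterogeneous Data

Koloskova et al. (2020) separated the roles of $\sigma$ and $\zeta$. The lower bounds of Woodworth et al. (2020b), Glasgow et al. (2022) and Patel et al. (2024) together show that their convex rate cannot be improved as a function of these two numbers. This is the closest earlier work.

For strongly convex problems with exact gradients, bounds in terms of the mean gradient norm follow from Malinovsky et al. (2020) and from the "average drift at optimum" of J. Wang et al. (2022). The latter quantity depends on whole local trajectories. M. Wang (2026) finds the exact worst-case bias on quadratics per unit of $\zeta$, again maximizing over populations. Mangold et al. (2024) and Patel et al. (2026) obtain finer results from assumptions on the Hessians, which we do not make.

Our round-by-round analysis follows Karimireddy et al. (2020). The norm we use is the classical $K$-functional between $L^1$ and $L^2$, and its pooled form is due to Holmstedt (1970). Theorem 3 is an inequality of the type proved by Klass (1980) and by Johnson and Schechtman (1989). We include proofs of the versions we need.

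## 3 Settings and Contributions

We write $|\cdot|$ for the Euclidean norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Assumption 1.** Almost surely, $f_m(\cdot,z)$ is convex and $L$-smooth. The function $f$ is $\mu$-strongly convex with $\mu\ge0$. It has a minimizer $x_*$ with $|\hat x_0-x_*|\le B$ and $\sigma_{\rm dif}<\infty$. If $\mu>0$, we put $\kappa=L/\mu$.

Let $P_m$ be the law of $\nabla f_m(x_*,z)$, and let $g_m$ be its mean. We call $(P_1,\dots,P_M)$ the **profile** of the problem. A profile can be any family of square-integrable laws on $\mathbb R^d$ with $\sum_m g_m=0$. We do not distinguish profiles that differ by appending zero coordinates. Put

$$
\zeta^2=\frac1M\sum_m|g_m|^2,\qquad \sigma^2=\sigma_{\rm dif}^2-\zeta^2 .
$$

Choose a node $m$ uniformly at random. Given $m$, draw $\xi_0,\xi_1,\dots$ independently from $P_m$, and define

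$$
S_t=\xi_0+\dots+\xi_{t-1},\qquad n=H-1,\qquad W=S_n .
$$

Then $\mathbb E|W|^2=n\sigma^2+n^2\zeta^2$, so the best earlier drift term is the second moment of $W$. We replace it with the following quantity.

**Definition (pooled norm).** For a random vector $X$ and $1\le k\le\infty$,

$$
\|X\|_{(k)}=\sup\big\{\mathbb E[\theta|X|]:\ 0\le\theta\le\sqrt k,\ \mathbb E\theta^2\le1\big\},
$$

where $\theta$ ranges over random variables.

This norm increases from $\|X\|_1$ at $k=1$ to $\|X\|_2$ at $k=\infty$. To evaluate it, let $X^*$ be the decreasing rearrangement of $|X|$ on $(0,1)$. Replace the top $1/k$ fraction of its values by their mean, and take the second moment:

$$
V=k\Big(\int_0^{1/k}X^*\Big)^2+\int_{1/k}^1(X^*)^2 .\qquad\text{Then}\quad V\le\|X\|_{(k)}^2\le2V. \tag{1}
$$

The paper makes three contributions.

1. We bound the drift by $L\gamma^2\|W\|_{(k)}^2$, with $k=\kappa$ for strongly convex problems and $k=\gamma LT$ for convex ones (Theorem 1).
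2. We prove a matching lower bound for every profile (Theorem 2). This determines the complexity of optimally tuned Local SGD on convex problems, profile by profile (Corollary 1).
3. We evaluate the drift when all nodes share the data (Theorem 3), find a best split for symmetric gradients (Theorem 4), and separate the two by a factor of order $M$ (Corollary 3).

## 4 Convergence Theory

Suppose that a round starts at distance $r$ from the optimum and that a node moves a distance $\delta$ from the starting point. Convexity and smoothness limit the harm done by its gradient to order $L\delta^2$, which is the usual estimate. Smoothness alone limits it to $Lr\delta$. We keep the smaller of the two,

$$
\psi_r(\delta)=\min\{\delta^2,\ r\delta\},
$$

and show that nothing further can be gained. The proofs are in the supplementary material.

**Lemma 1.** Let Assumption 1 hold, and let $\gamma\le1/(10LH)$ and $1\le k<\infty$. A round of length $h\le H$ started at $x$ ends at a point $x^+$ with

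$$
\mathbb E|x^+-x_*|^2\le\Big(1+\frac{\gamma hL}{8k}\Big)|x-x_*|^2-\frac34\gamma h\big(f(x)-f(x_*)\big)+\gamma h\,e_k,
$$

where $e_k=3\gamma\sigma^2/M+68L\gamma^2\|W\|_{(k)}^2$.

For convex problems the output is $\bar x_T=\frac1T\sum_{p<R}h_p\hat x_{t_p}$, which uses only synchronized iterates.

**Theorem 1.** Let Assumption 1 hold and let $\gamma\le1/(10LH)$. If $\mu>0$, then

$$
\mathbb E|\hat x_T-x_*|^2\le e^{-\gamma\mu T/4}B^2+\frac{12\gamma\sigma^2}{\mu M}+272\,\kappa\gamma^2\|W\|_{(\kappa)}^2 .
$$

For any $\mu\ge0$, with $k=\max\{1,\gamma LT\}$,

$$
\mathbb Ef(\bar x_T)-f(x_*)\le\frac{2B^2}{\gamma T}+\frac{6\gamma\sigma^2}{M}+136\,L\gamma^2\|W\|_{(k)}^2 .
$$

Setting $H=1$ gives $W=0$ and the rates of Minibatch SGD. The estimate $\|W\|_{(k)}\le\|W\|_2$ gives the earlier rows of Table 1. The next theorem shows that no other function of the profile does better.

**Theorem 2.** Fix any profile. Let all gaps equal $H\ge2$, and let $\gamma\le1/(10LH)$.

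(a) If $0<\mu\le L/2$ and $\gamma\mu T\ge1$, some problem with this profile satisfies Assumption 1 and

$$
\mathbb E|\hat x_T-x_*|^2\gtrsim(1-\gamma\mu)^{2T}B^2+\frac{\gamma\sigma^2}{\mu M}+\kappa\gamma^2\|W\|_{(\kappa)}^2 .
$$

(b) If $\mu=0$ and $\gamma LT\ge2$, some problem with this profile satisfies Assumption 1 and

$$
\mathbb Ef(\bar x_T)-f(x_*)\gtrsim\frac{B^2}{\gamma T}+\frac{\gamma\sigma^2}{M}+L\gamma^2\|W\|_{(\gamma LT)}^2 .
$$

In both cases the problem lives on $\mathbb R^{d+1}$, and its sample losses differ only by linear terms.

**Both regimes are covered.** If all $g_m$ vanish, the hard problem has $f_m=f$ on every node. In general $\nabla f_m-\nabla f$ is constant and the noise does not depend on $x$. So assuming bounded variance or bounded dissimilarity at every point would not avoid the lower bound.

**Corollary 1.** Fix a profile and a constant gap $H\ge2$. Let $\mu=0$ and $k=LB^2/\varepsilon\ge480$. Let $T(\varepsilon)$ be the least $T$ for which some constant stepsize $\gamma\le1/L$ gives $\mathbb Ef(\bar x_T)-f(x_*)\le\varepsilon$ on all problems with this profile that satisfy Assumption 1. Then

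$$
T(\varepsilon)\asymp\frac{LB^2H}{\varepsilon}+\frac{\sigma^2B^2}{M\varepsilon^2}+\frac{\sqrt L\,B^2\,\|W\|_{(k)}}{\varepsilon^{3/2}} .
$$

### 4.1 Identical Data

When all nodes sample from one distribution, the drift can be expressed through a single gradient $\xi=\xi_0$.

**Theorem 3.** If $P_1=\dots=P_M$ and $H\ge2$, then for every $1\le k<\infty$,

$$
\|W\|_{(k)}^2\asymp(H-1)\,\|\xi\|_{(k(H-1))}^2 .
$$

**Rare gradients.** Large gradients that occur on a node less than once in $k$ rounds enter the drift only through their mean. For example, suppose that only a fraction $\alpha$ of the examples have a nonzero gradient at the optimum. Then $\|\xi\|_1^2\le\alpha\sigma^2$, and the earlier drift term can be multiplied by $\min\{1,\alpha kH\}$.

**Long rounds.** For a fixed law, $\|\xi\|_{(k(H-1))}\to\sigma$ as $H\to\infty$. Hence the identical-data term of Khaled et al. is of the right order for *every* noise distribution once the rounds are long enough.

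### 4.2 Heterogeneous Data

Let $g$ denote the vector $g_m$ of a uniformly random node. With exact gradients $W=(H-1)g$, and Corollary 1 specializes as follows.

**Corollary 2.** In the setting of Corollary 1 with $\sigma=0$, the number of rounds needed is

$$
R(\varepsilon)\asymp k+\frac{k^{3/2}\|g\|_{(k)}}{LB},\qquad k=\frac{LB^2}{\varepsilon}.
$$

**Few nodes.** If $M\le k$, then $\|g\|_{(k)}=\zeta$, so the second moment is the right measure for every population.

**Many nodes.** Suppose that $M\ge k$ and that the $m$-th largest of the norms $|g_1|,\dots,|g_M|$ is of order $G(M/m)^{1/p}$, with $1<p<2$. By (1), up to constants depending on $p$,

$$
R(\varepsilon)\asymp k+\frac{G}{LB}\,k^{1+1/p}.
$$

This does not grow with $M$. The second-moment bound overestimates the last term by the factor $(M/k)^{1/p-1/2}$.

**Distributing a dataset.** Now fix one loss $f(x,z)$ and one data distribution $\mathcal D$. A *split* is a family $\mathcal D_1,\dots,\mathcal D_M$ with average $\mathcal D$. Disjoint equal-size partitions are splits, and so is the *shared* split $\mathcal D_m=\mathcal D$. All splits have the same $f$, the same $\sigma_{\rm dif}$ and the same law of $\xi=\nabla f(x_*,z)$. Since

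$$
\mathbb E|W|^2=n\sigma_{\rm dif}^2+n(n-1)\zeta^2,
$$

second moments suggest that sharing always minimizes the drift. This turns out to be false.

The *sorted* split gives node 1 the $1/M$ fraction of the data with the largest $|\xi|$, node 2 the next $1/M$ fraction, and so on. Ties are divided proportionally.

**Theorem 4.** Suppose that $\mathbb E\big[\xi\bigm||\xi|\big]=0$, as is the case when $\xi$ is symmetric. Let $W^{\rm sort}$ belong to the sorted split and $W$ to any other split. Then for all $M$, $H$ and $1\le k<\infty$,

$$
\|W^{\rm sort}\|_{(k)}\le126\,\|W\|_{(k)} .
$$

By Theorems 1 and 2, one split therefore minimizes the worst-case drift, up to a constant, for all the stepsizes, horizons and condition numbers that those theorems cover.

**Linear speedup near interpolation.** Symmetry is not needed when only a fraction $\alpha$ of the examples have nonzero gradients at $x_*$, because these gradients sum to zero. Let $\lceil\alpha M\rceil$ nodes share those examples equally. Then $\zeta=0$, and Cauchy–Schwarz gives

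$$
\|W\|_{(\kappa)}^2\le\kappa\|W\|_1^2\le\kappa\,\frac{\lceil\alpha M\rceil}{M}\,n\sigma^2 .
$$

With $\gamma=\tilde\Theta(1/(\mu T))$, Theorem 1 now gives a linear speedup in $\tilde O(\kappa^2\lceil\alpha M\rceil)$ rounds. The second-moment bound asks for $\tilde O(\kappa M)$.

## 5 An Example

The gain from sorting is visible on a single explicit dataset.

**Corollary 3.** Let $H>M\ge2$, $L=2\mu>0$, $\gamma=1/(10LH)$ and $\sigma>0$, and let all gaps equal $H$. There is a dataset of $2M$ losses on $\mathbb R^2$, each $L$-smooth and $\mu$-strongly convex, with $\sigma_{\rm dif}=\sigma$, such that from any starting point:

- If every node samples from the whole dataset, then $\liminf_{T}\mathbb E|\hat x_T-x_*|^2\gtrsim\gamma\sigma^2/\mu$.
- Under a suitable disjoint split with two examples per node, $\limsup_{T}\mathbb E|\hat x_T-x_*|^2\lesssim\gamma\sigma^2/(\mu M)$.

With the same stepsize and the same communication, sharing the data gives no speedup and splitting it gives a linear one.

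**Scope.** Our bounds are worst-case over the functions that have a given profile, so a particular function may be easier. Theorems 1 and 2 need $\gamma\lesssim1/(LH)$, as do the results of Khaled et al. that use the variance at the optimum. The sorted split depends on $x_*$, and we do not analyze how to approximate it. We have not optimized the constants.

## References

- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. AISTATS, 2022.
- T. Holmstedt. Interpolation of quasi-normed spaces. *Math. Scand.* 26, 1970.
- W. B. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.* 17, 1989.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- A. Khaled, K. Mishchenko, P. Richtárik. Tighter theory for Local SGD on identical and heterogeneous data. AISTATS, 2020. arXiv:1909.04746.
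- M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* 8, 1980.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- G. Malinovsky, D. Kovalev, E. Gasanov, L. Condat, P. Richtárik. From Local SGD to local fixed-point methods for federated learning. ICML, 2020.
- P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, E. Moulines. Refined analysis of federated averaging and federated Richardson–Romberg. arXiv:2412.01389, 2024.
- K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.
- K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- S. Stich. Local SGD converges fast and communicates little. ICLR, 2019.
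- J. Wang et al. On the unreasonable effectiveness of federated averaging with heterogeneous data. arXiv:2206.04723, 2022.
- M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
- B. Woodworth et al. Is Local SGD better than Minibatch SGD? ICML, 2020a.
- B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020b.

---

# Supplementary Material

## 6 Basic Facts and Notation

A local quantity without a node index refers to a uniformly random node. Its expectations and norms include that choice. We call $\theta$ *admissible* if $0\le\theta\le\sqrt k$ and $\mathbb E\theta^2\le1$.

If $\theta$ is admissible and $\mathcal G$ is a $\sigma$-field, then $\mathbb E[\theta\mid\mathcal G]$ and $\mathbb E[\theta^2\mid\mathcal G]^{1/2}$ are admissible. In particular, $\|X\|_{(k)}$ depends only on the law of $|X|$. The conditional Jensen and Cauchy–Schwarz inequalities give

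$$
\big\|\mathbb E[X\mid\mathcal G]\big\|_{(k)}\le\|X\|_{(k)}\le\big\|\mathbb E[|X|^2\mid\mathcal G]^{1/2}\big\|_{(k)} . \tag{2}
$$

Directly from the definition, $\|\cdot\|_{(k)}$ is a norm, is monotone in $|X|$, and satisfies

$$
\|X\|_{(k)}\le\|X\|_{(ak)}\le\sqrt a\,\|X\|_{(k)}\qquad(a\ge1). \tag{3}
$$

*Proof of (1).* Assume $V>0$. Let $\tilde X$ be $X^*$ with its values on $(0,1/k)$ replaced by their mean $c$. Then $\tilde X\le c$ and $c^2/k\le V=\int\tilde X^2$. So $\theta=\tilde X/\sqrt V$ is admissible, and $\int\theta X^*=\sqrt V$. Conversely, every admissible $\theta$ satisfies

$$
\int\theta X^*\le\sqrt k\int_0^{1/k}X^*+\Big(\int_{1/k}^1(X^*)^2\Big)^{1/2}\le\sqrt{2V}.\qquad\square
$$

**Lemma 2.** Let $k<\infty$ and $\beta=\|X\|_{(k)}$.

(a) For every $r\ge0$, $\ \mathbb E\psi_r(|X|)\le\max\{\beta^2,\ r\beta/\sqrt k\}$.

(b) For $r=\sqrt k\beta$, $\ \beta^2/3\le\mathbb E\psi_r(|X|)\le\beta^2$.

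(c) If $A\ge1$ and $\mathbb E\psi_r(|Y|)\le A\,\mathbb E\psi_r(|X|)$ for all $r$, then $\|Y\|_{(k)}\le3A\beta$.

*Proof.* Put $\Psi=\mathbb E\psi_r(|X|)$. In (a) and (b) we may assume $r,\beta>0$.

(a) The variable $\theta=\min\{|X|,r\}$ satisfies $\mathbb E[\theta|X|]=\Psi$ and $\mathbb E\theta^2\le\Psi$. It becomes admissible after division by $\max\{\sqrt\Psi,r/\sqrt k\}$. Hence $\Psi\le\beta\max\{\sqrt\Psi,r/\sqrt k\}$.

(b) The upper bound is (a). For the lower bound, split $\mathbb E[\theta|X|]$ according to whether $|X|\le r$. This gives $\beta\le\sqrt\Psi+\sqrt k\,\Psi/r=\sqrt\Psi+\Psi/\beta$, which fails if $\Psi<\beta^2/3$.

(c) Put $\beta'=\|Y\|_{(k)}$ and $r=\sqrt k\beta'$. By (a) and (b), $\beta'^2/3\le A\max\{\beta^2,\beta\beta'\}$. $\square$

**Lemma 3.** For $0\le t\le N$ and $1\le k\le\infty$, we have $\|S_t\|_{(k)}\le2\|S_N\|_{(k)}$.

*Proof.* For $N\ge1$,

$$
S_t=\mathbb E[S_N\mid m,\xi_0,\dots,\xi_{t-1}]-(1-t/N)\,\mathbb E[S_N\mid m].
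$$

Apply the triangle inequality and (2). $\square$

## 7 Proofs of the Upper Bounds

### 7.1 A Preliminary Lemma

**Lemma 4.** Let $\phi$ be convex and $L$-smooth with $\phi(0)=0$. Let $|x|=r$ and $|y-x|\le a+b$, where $a,b\ge0$. Then

$$
\langle\nabla\phi(y),x\rangle\ge\phi(x)-La^2-\tfrac54L\psi_r(b).
$$

*Proof.* Convexity gives $\phi(y)\le\langle\nabla\phi(y),y\rangle$. Smoothness gives $\phi(x)\le\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac L2|x-y|^2$. Together they give

$$
\langle\nabla\phi(y),x\rangle\ge\phi(x)-La^2-Lb^2,
$$

which settles the case $b\le r$. If $b>r$, use instead

$$
\langle\nabla\phi(y),x\rangle\ge\langle\nabla\phi(x),x\rangle-Lr(a+b)\ge\phi(x)-Lr(a+b),
$$

together with $ra\le a^2+r^2/4\le a^2+rb/4$. $\square$

### 7.2 Proof of Lemma 1

Translate so that $x_*=0$. Put $r=|x|$, $\Delta=f(x)-f(0)$ and $\omega=\gamma\|W\|_{(k)}$. For the sample $z_t$ used by node $m$ at step $t<h$ of the round, define

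$$
\xi_t=\nabla f_m(0,z_t),\qquad\phi_t(y)=f_m(y,z_t)-f_m(0,z_t)-\langle\xi_t,y\rangle .
$$

The function $\phi_t$ is convex, $L$-smooth and minimized at $0$, so $|\nabla\phi_t|^2\le2L\phi_t$. Since $\sum_mg_m=0$, we get

$$
\mathbb E\phi_t(x)=\Delta,\qquad\mathbb E|\nabla\phi_t(x)|^2\le2L\Delta .
$$

The local iterates satisfy $x_0=x$ and $x_{t+1}=x_t-\gamma\xi_t-\gamma G_t$, where $G_t=\nabla\phi_t(x_t)$.

*Displacement.* Define recursively

$$
a_t=\gamma\sum_{s<t}\big(|\nabla\phi_s(x)|+La_s\big),\qquad b_t=\gamma|S_t|+\gamma L\sum_{s<t}b_s .
$$

Since $|G_s|\le|\nabla\phi_s(x)|+L|x_s-x|$, induction gives $|x_t-x|\le a_t+b_t$. Take norms in the two recursions and maximize over $t<h$. Using $\gamma LH\le1/10$ and Lemma 3, we find

$$
L\|a_t\|_2\le\tfrac19\sqrt{2L\Delta},\qquad\|b_t\|_{(j)}^2\le\big(\tfrac{20}9\big)^2\gamma^2\|W\|_{(j)}^2\le5\gamma^2\|W\|_{(j)}^2 \tag{4}
$$

for every $j\in[1,\infty]$.

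*The linear term.* By Lemma 2(a), Young's inequality and (4),

$$
\mathbb E\psi_r(b_t)\le\frac{r^2}{20k}+5\|b_t\|_{(k)}^2\le\frac{r^2}{20k}+25\omega^2 .
$$

Also $L\,\mathbb Ea_t^2\le\Delta/40$. Lemma 4 therefore gives

$$
\mathbb E\langle G_t,x\rangle\ge\frac{39}{40}\Delta-\frac{Lr^2}{16k}-32L\omega^2 . \tag{5}
$$

*The quadratic term.* In the rest of this proof, a bar denotes the average over the nodes. The variables $b_t$ on different nodes are independent, so

$$
\mathbb E\bar b_t^{\,2}\le\|b_t\|_1^2+\frac{\|b_t\|_2^2}{M}\le5\gamma^2\Big(\|W\|_1^2+\frac{n\sigma^2+n^2\zeta^2}{M}\Big).
$$

Moreover, $n^2\zeta^2/M\le\big(\frac1M\sum_m n|g_m|\big)^2\le\|W\|_1^2\le\|W\|_{(k)}^2$. Hence

$$
\mathbb E\bar b_t^{\,2}\le10\omega^2+5\gamma^2H\sigma^2/M .
$$

Average the bound $|G_t|\le(|\nabla\phi_t(x)|+La_t)+Lb_t$ over the nodes, square it, and use (4):

$$
\mathbb E|\bar G_t|^2\le2\big(\tfrac{10}9\big)^2\,2L\Delta+2L^2\,\mathbb E\bar b_t^{\,2}\le5L\Delta+20L^2\omega^2+\frac{10L^2\gamma^2H\sigma^2}{M}. \tag{6}
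$$

*Conclusion.* We have $x^+=x-\gamma\bar S_h-\gamma\sum_{t<h}\bar G_t$, where $\mathbb E\bar S_h=0$ and $\mathbb E|\bar S_h|^2=h\sigma^2/M$. Thus

$$
\mathbb E|x^+|^2\le r^2-2\gamma\sum_{t<h}\mathbb E\langle G_t,x\rangle+\frac{2\gamma^2h\sigma^2}{M}+2\gamma^2h\sum_{t<h}\mathbb E|\bar G_t|^2 .
$$

Insert (5) and (6), and use $2\gamma h\le1/(5L)$:

$$
\mathbb E|x^+|^2\le r^2+\gamma h\Big(-\frac{19}{20}\Delta+\frac{Lr^2}{8k}+68L\omega^2+\frac{11}{5}\cdot\frac{\gamma\sigma^2}{M}\Big).
$$

This implies the lemma. $\square$

### 7.3 Proof of Theorem 1

Put $A_p=\mathbb E|\hat x_{t_p}-x_*|^2$ and $\Delta_p=\mathbb Ef(\hat x_{t_p})-f(x_*)$.

If $\mu>0$, apply Lemma 1 with $k=\kappa$ and use $\Delta_p\ge\mu A_p/2$. This gives

$$
A_{p+1}-4e_\kappa/\mu\le(1-\gamma\mu h_p/4)\,(A_p-4e_\kappa/\mu).
$$

Iterating proves the first bound.

For the second bound take $k=\max\{1,\gamma LT\}$, so that

$$
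A_{p+1}\le A_p+\frac{h_p}{8T}A_p-\frac34\gamma h_p\Delta_p+\gamma h_pe_k .
$$

Let $A=\max_{p\le R}A_p$. Summing up to the index of the maximum gives $A\le B^2+\gamma Te_k+A/8$. Summing over all rounds then gives

$$
\frac34\gamma\sum_{p<R}h_p\Delta_p\le B^2+\gamma Te_k+\frac A8\le\frac87\,(B^2+\gamma Te_k).
$$

Divide by $3\gamma T/4$ and apply Jensen's inequality. $\square$

## 8 Proofs of the Lower Bounds

Write $x=(u,y)\in\mathbb R^d\times\mathbb R$. The problems in Theorem 2 have the form

$$
f_m(x,\xi)=F(x)+\langle\xi,u\rangle,\qquad\xi\sim P_m, \tag{7}
$$

where $F$ is minimized at $0$. Such a problem has $f=F$, $x_*=0$ and the prescribed profile.

### 8.1 A Hard Function for Every Profile

**Lemma 5.** Let $0<\nu\le L/2$ and $k=L/\nu$. Suppose that all gaps equal $H\ge2$, that $\gamma LH\le1/10$ and that $\gamma\nu T\ge1$. There is an $L$-smooth, $\nu$-strongly convex function $F$, minimized at $0$, such that Local SGD on (7), started at $0$, satisfies

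$$
\min\big\{\mathbb E|\hat x_T|^2,\ \mathbb E|\bar x_T|^2\big\}\gtrsim k\gamma^2\|W\|_{(k)}^2 .
$$

For given $\nu$, the function $F$ does not depend on $T$.

*Proof.* We may assume $\|W\|_{(k)}>0$. Let $j=\lfloor H/2\rfloor$ and $r=\sqrt k\,\gamma\|S_j\|_{(k)}$. Since $n\le2j$, Lemma 3 and the triangle inequality give $\|W\|_{(k)}\le2\|S_{2j}\|_{(k)}\le4\|S_j\|_{(k)}$. It therefore suffices to show that the $y$-coordinates of $\hat x_T$ and $\bar x_T$ have mean $\gtrsim r$.

*Construction.* Define the Huber function

$$
\eta(v)=\begin{cases}v^2/(2r),&0\le v\le r,\\ v-r/2,&v>r.\end{cases}
$$

It is convex and increasing, with $\eta'(v)=\min\{v/r,1\}$, $\eta(v)\le v$ and $\eta(3v)\le9\eta(v)$. Since $\eta\ge\psi_r/(2r)$, Lemma 2(b) gives

$$
\mathbb E\,\eta(\gamma|S_j|)\ge\frac{r}{6k}. \tag{8}
$$

Consider the closed convex set $C=\{(w,q)\in\mathbb R^d\times\mathbb R:q\le-\eta(|w|)\}$, and put

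$$
\Phi(x)=\max_{c\in C}\Big\{\langle c,x\rangle-\frac{|c|^2}2\Big\},\qquad F(x)=\frac L2\Phi(x)+\frac\nu2|x|^2 .
$$

The function $\Phi$ is convex, and its gradient is the unique maximizer, which is the projection of $x$ onto $C$. Projections are 1-Lipschitz and $0\in C$. So $F$ is $L$-smooth, $\nu$-strongly convex and minimized at $0$.

For $y\ge0$, the projection of $(u,y)$ is $(w,-\eta(|w|))$, where $w$ is the nonnegative multiple of $u$ determined by

$$
|u|=|w|+\big(y+\eta(|w|)\big)\,\eta'(|w|).
$$

Indeed, this equation makes the difference of the two points an outer normal to $C$. Write $\pi(u,y)=\eta(|w|)\ge0$. We always have $|w|\le|u|$. If $y\le r$, the equation also gives $|u|\le3|w|$, and so $\pi(u,y)\ge\eta(|u|)/9$. Since $\pi$ is 1-Lipschitz,

$$
\pi(u,y)\ge\tfrac19\eta(|u|)-(y-r)_+\qquad\text{for all }y\ge0. \tag{9}
$$

With $\rho=1-\gamma\nu$, a local step from a point with $y_t\ge0$ satisfies

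$$
y_{t+1}=\rho y_t+\frac{\gamma L}{2}\pi(u_t,y_t),\qquad|u_{t+1}-u_t+\gamma\xi_t|\le\gamma L|u_t|. \tag{10}
$$

In particular, $y$ stays nonnegative throughout the run.

*The $u$-coordinate cannot stay small.* Condition on the start $(u_0,y_0)$ of a round, and put $U=\frac1H\sum_{t<H}\eta(|u_t|)$. For $0\le t<H-j$, (10) and $\gamma LH\le1$ give

$$
\gamma|S_{t+j}-S_t|\le|u_t|+|u_{t+j}|+\frac1H\sum_{i<H}|u_i| .
$$

Convexity and $\eta(3v)\le9\eta(v)$ imply $\eta(a+b+c)\le3(\eta(a)+\eta(b)+\eta(c))$. Hence

$$
\eta(\gamma|S_{t+j}-S_t|)\le3\big(\eta(|u_t|)+\eta(|u_{t+j}|)+U\big).
$$

Average over the $H-j\ge H/2$ values of $t$. The right side becomes at most $15U$. Each $S_{t+j}-S_t$ has the law of $S_j$, so (8) gives

$$
\mathbb EU\ge\frac{r}{90k}, \tag{11}
$$

wherever the round starts.

*This pushes the $y$-coordinate upward.* Put $\lambda=\gamma\nu H\le1/20$ and $Z=\frac{\gamma L}2\sum_{t<H}\pi(u_t,y_t)$. By (10),

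$$
y_t\le y_0+Z\quad(t\le H),\qquad y_H\ge\rho^H(y_0+Z)\ge(1-\lambda)y_0+\tfrac{19}{20}Z .
$$

If $y_0\le r$, then (9) gives $Z\ge\frac{\gamma LH}2(U/9-Z)$, and hence $Z\ge\gamma LHU/19$. Set $c_0=1/1800$. By (11) and $L/k=\nu$,

$$
\mathbb Ey_H\ge(1-\lambda)y_0+c_0\lambda r\,\mathbf 1\{y_0\le r\}\ge(1-2\lambda)y_0+c_0\lambda r .
$$

The last step uses $r\,\mathbf 1\{y_0\le r\}\ge r-y_0$.

The expectation on the left includes the random node, so it equals the conditional mean of the next synchronized $y$-coordinate. Iterating from $0$ yields

$$
\mathbb E\hat y_{pH}\ge\frac{c_0r}{2}\big(1-e^{-2\lambda p}\big).
$$

Since $\lambda R=\gamma\nu T\ge1$, this is at least $c_0r/4$ for $p\ge R/2$. Also $R\ge20$, so at least a third of the indices $p<R$ satisfy $p\ge R/2$. The $y$-coordinates of both $\hat x_T$ and $\bar x_T$ therefore have mean at least $c_0r/12$. $\square$

### 8.2 Proof of Theorem 2

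Take $\nu=\mu$ in (a) and $\nu=1/(\gamma T)$ in (b). Lemma 5 gives the last term of each bound; in (b) we use $F(x)-F(0)\ge\nu|x|^2/2$.

For the other two terms, take $F(x)=\nu|x|^2/2$ in (7) and start at $(0,B)$. The average of the local iterates then satisfies

$$
\hat x_{t+1}=\rho\hat x_t-\gamma(\bar\xi_t,0),\qquad\rho=1-\gamma\nu,
$$

at every step. The vectors $\bar\xi_t$ are independent and centered, with second moment $\sigma^2/M$. In case (a),

$$
\mathbb E|\hat x_T|^2=\rho^{2T}B^2+\frac{\gamma^2\sigma^2}{M}\cdot\frac{1-\rho^{2T}}{1-\rho^2}\ge\rho^{2T}B^2+\frac{\gamma\sigma^2}{3\mu M}.
$$

In case (b), $\rho^T\ge1/4$, so the $y$-coordinate of $\bar x_T$ is at least $B/4$. The first $\lfloor R/2\rfloor$ rounds contain at least $T/3$ of the vectors $\bar\xi_t$. Each of them enters $\bar x_T$ with a coefficient of size at least $\gamma/8$. Hence

$$
\mathbb EF(\bar x_T)\ge\frac1{2\gamma T}\Big(\frac{B^2}{16}+\frac{\gamma^2T\sigma^2}{192M}\Big).
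$$

In each case, the worse of the two problems attains at least half the sum of the two bounds. $\square$

### 8.3 Proof of Corollary 1

Let $T_0$ be the claimed expression. If $T$ is a large enough constant times $T_0$, then Theorem 1 applies with $\gamma=6B^2/(\varepsilon T)$. We have $\gamma LT=6k$, and by (3) each of the three terms is at most $\varepsilon/3$.

Conversely, suppose that $T=RH$ and $\gamma\le1/L$ guarantee error $\varepsilon$.

*The first term.* We use a quadratic example of the kind introduced by Patel et al. (2024). On $\mathbb R^d\times\mathbb R^2$, let the sample loss be

$$
\frac L2|u|^2+\langle\xi,u\rangle+\frac L2\langle v_m,w\rangle^2,\qquad\xi\sim P_m .
$$

Put $s^2=1/(2R)$. Take $v_m=(s,\pm\sqrt{1-s^2})$ on $\lfloor M/2\rfloor$ nodes for each sign, and $v_m=0$ on a leftover node. (Here, as throughout, there are $M\ge2$ nodes.) Start at $u=0$, $w=(B,0)$.

A round on node $m$ multiplies $w$ by $I-\beta v_mv_m^\top$, where $\beta=1-(1-\gamma L)^H\in[0,1]$. After averaging, the second coordinate of $w$ remains zero and the first is multiplied by at least $1-s^2$. The first coordinate thus stays at least $B/2$, and the error is at least $LB^2/(24R)$. Therefore $R\ge k/24$.

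*The other terms.* Put

$$
\gamma_0=\min\Big\{\gamma,\frac1{10LH}\Big\},\qquad L_0=\frac{L\gamma_0}{\gamma}\le L,\qquad k_0=\gamma L_0T=\gamma_0LT .
$$

We claim that $k_0\ge k/240\ge2$. If $\gamma_0<\gamma$, this holds because $k_0=R/10$. Otherwise, the quadratic of Section 8.2 with $\nu=\min\{L/2,1/(\gamma T)\}$ has error at least $\nu B^2/32$. This forces $\nu\le32L/k<L/2$, so $k_0\ge k/32$.

Now apply Theorem 2(b) with smoothness constant $L_0$. By (3) and $L_0\gamma^2\ge L\gamma_0^2$,

$$
\varepsilon\gtrsim\frac{\gamma_0\sigma^2}{M}+L\gamma_0^2\|W\|_{(k)}^2 .
$$

Since $\gamma_0\ge B^2/(240\varepsilon T)$, this gives the remaining two terms of $T_0$. $\square$

## 9 Proofs for Shared and Split Data

In this section $n\ge1$, since otherwise $W=0$. Put

$$
Q=\Big(\sum_{i<n}|\xi_i|^2\Big)^{1/2},\qquad\chi_r(v)=\psi_r(\sqrt v)=\min\{v,r\sqrt v\}.
$$

The function $\chi_r$ is nondecreasing, concave and subadditive.

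### 9.1 A Preliminary Lemma

**Lemma 6.** For every profile, $\|Q\|_{(k)}\le7\|W\|_{(k)}$. If all $g_m$ vanish, then also $\|W\|_{(k)}\le2\|Q\|_{(k)}$.

*Proof.* Let $\epsilon_i$ be independent random signs, and put $W_\epsilon=\sum_{i<n}\epsilon_i\xi_i$. Averaging over the signs only, we have $\mathbb E_\epsilon|W_\epsilon|^2=Q^2$ and $\mathbb E_\epsilon|W_\epsilon|^4\le3Q^4$. Hölder's inequality then gives $Q\le\sqrt3\,\mathbb E_\epsilon|W_\epsilon|$.

For fixed signs, $W_\epsilon$ is the difference of two sums, each distributed as some $S_t$ with $t\le n$. By Lemma 3 its norm is at most $4\|W\|_{(k)}$. The triangle inequality and $4\sqrt3<7$ prove the first claim.

For the second, let $W'$ be a conditionally independent copy of $W$ on the same node. Then $W=\mathbb E[W-W'\mid m,W]$, and $W-W'$ has the law of $W_\epsilon-W'_\epsilon$ with random signs. The two inequalities in (2) give $\|W\|_{(k)}\le2\|W_\epsilon\|_{(k)}\le2\|Q\|_{(k)}$. $\square$

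### 9.2 Proof of Theorem 3

The $\xi_i$ are now independent and centered. By Lemma 6 it suffices to compare $q=\|Q\|_{(k)}$ with $A=\sqrt n\,\|\xi\|_{(kn)}$. We may assume $A>0$. Subadditivity gives

$$
\mathbb E\psi_r(Q)\le n\,\mathbb E\psi_r(|\xi|). \tag{12}
$$

First take $r=\sqrt k\,q$. Apply Lemma 2(b) to the left side of (12), and Lemma 2(a) with index $kn$ to the right side. This gives $q^2/3\le\max\{A^2,qA\}$, so $q\le3A$.

Next take $r=\sqrt kA$. Lemma 2(b) with index $kn$ gives

$$
A^2/3\le n\,\mathbb E\psi_r(|\xi|)\le A^2\le r^2 .
$$

Let $Q_i$ be $Q$ with the $i$-th term omitted. By (12) and Markov's inequality, $\mathbb P(Q_i>2r)\le1/2$. On the event $Q_i\le2r$, which is independent of $\xi_i$, we have $Q\le3\max\{r,|\xi_i|\}$. Therefore

$$
\mathbb E\psi_r(Q)=\sum_{i<n}\mathbb E\big[|\xi_i|^2\min\{1,r/Q\}\big]\ge\frac n6\,\mathbb E\psi_r(|\xi|)\ge\frac{A^2}{18}.
$$

By Lemma 2(a), the left side is at most $\max\{q^2,qA\}$. Hence $q\ge A/18$. $\square$

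### 9.3 Proof of Theorem 4

We show that for every $r$,

$$
\mathbb E\psi_r(Q^{\rm sort})\le3\,\mathbb E\psi_r(Q). \tag{13}
$$

This suffices. By hypothesis, every node of the sorted split has $g_m=0$, so Lemma 6 and Lemma 2(c) give

$$
\|W^{\rm sort}\|_{(k)}\le2\|Q^{\rm sort}\|_{(k)}\le18\|Q\|_{(k)}\le126\|W\|_{(k)} .
$$

*Nodes $2,\dots,M$.* In the sorted split, every gradient norm on node $m\ge2$ is at most every gradient norm on node $m-1$. These nodes therefore contribute at most $\mathbb E\chi_r(n|\xi|^2)$ to the left side of (13). In any split, each $\xi_i$ has the law of $\xi$ once the node is chosen at random. So by concavity,

$$
\mathbb E\chi_r(n|\xi|^2)=\mathbb E\,\frac1n\sum_{i<n}\chi_r(n|\xi_i|^2)\le\mathbb E\chi_r(Q^2)=\mathbb E\psi_r(Q).
$$

*Node 1.* Let $Y_0,\dots,Y_{n-1}$ be the gradient norms sampled on node 1 of the sorted split. Then $\mathbb P(Y_i>v)=\min\{1,M\,\mathbb P(|\xi|>v)\}$.

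In the other split, draw samples $\xi_i^m$ independently on all nodes, and put $Z_i=\max_m|\xi_i^m|$. The $Z_i$ are independent, and for $v\ge0$,

$$
\mathbb P(Z_i>v)\ge1-e^{-M\mathbb P(|\xi|>v)}\ge\tfrac12\,\mathbb P(Y_i>v).
$$

Thus $Z_i$ stochastically dominates $\delta_iY_i$, where the $\delta_i\in\{0,1\}$ are independent fair coins. It follows that

$$
M\,\mathbb E\psi_r(Q)=\mathbb E\sum_m\chi_r\Big(\sum_i|\xi_i^m|^2\Big)\ge\mathbb E\chi_r\Big(\sum_iZ_i^2\Big)\ge\mathbb E\chi_r\Big(\sum_i\delta_iY_i^2\Big)\ge\frac12\,\mathbb E\chi_r\Big(\sum_iY_i^2\Big).
$$

The first inequality uses subadditivity and monotonicity. The last uses subadditivity and the fact that $(\delta_i)$ and $(1-\delta_i)$ have the same law.

Node 1 has probability $1/M$, so it contributes at most $2\,\mathbb E\psi_r(Q)$ to the left side of (13). This proves (13). $\square$

### 9.4 Proof of Corollary 3

Let $d=1$. Give two of the $2M$ examples the gradients $\xi=\pm\sigma\sqrt M$, and give the others $\xi=0$. Use the losses (7), with the function $F$ that Lemma 5 provides for the shared split and $\nu=\mu$. Here $k=\kappa=2$.

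For the shared split, $2n\ge M$ makes $\theta=\sqrt M\,\mathbf 1\{\xi\ne0\}$ admissible for the index $2n$. Thus $\|\xi\|_{(2n)}=\sigma$. By Theorem 3 and Lemma 5, the run started at $0$ satisfies

$$
\mathbb E|\hat x_T|^2\gtrsim\gamma^2n\sigma^2\asymp\frac{\gamma\sigma^2}{\mu}
$$

for all large $T$. Every local step contracts distances by the factor $1-\gamma\mu$. A run from any other starting point with the same samples therefore approaches this one, and the bound on the lower limit holds for it too.

Now put the two nonzero examples on node 1, and two of the others on each remaining node. Then $\zeta=0$ and

$$
\|W\|_{(2)}^2\le2\|W\|_1^2\le2\Big(\frac{\sigma\sqrt{nM}}{M}\Big)^2=\frac{2n\sigma^2}{M}.
$$

Since $\gamma n\le1/(20\mu)$, Theorem 1 gives $\limsup_T\mathbb E|\hat x_T|^2\lesssim\gamma\sigma^2/(\mu M)$. $\square$
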